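# An approximation scheme for the Two-Stage Stochastic Knapsack problem with independent weights and bounded penalty ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Two-Stage Knapsack problem with independent weights whose finite distributions are given explicitly. Let $N$ be the input length, and let $\lambda\ge2$ bound the ratio between the removal penalty and the second-stage reward of every item. We give a deterministic $(1-\epsilon)$-approximation with running time $N^{(\epsilon^{-1}\log\lambda)^{O(1)}}$ that does not relax the capacity. This is a polynomial time approximation scheme for constant $\lambda$, and a quasi-polynomial one for polynomially bounded positive integer rewards and penalties. The scheme extends to mixtures of a constant number of product distributions.

We also show that the dependence on $\lambda$ cannot be avoided. For polynomially bounded rewards and penalties, every constant ratio requires quasi-polynomial time under the Exponential Time Hypothesis. For unrestricted $\lambda$ and $n$ items, the ratio $n^{-1+\epsilon}$ is NP-hard to achieve.

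**Keywords:** two-stage stochastic programming, stochastic knapsack problem, independent weights, approximation scheme, non-approximability

## 1. Introduction

In a knapsack problem one selects items of maximum total reward subject to a bound on their total weight. If the selection precedes the observation of the weights, it is natural to allow a later correction. In the Two-Stage Knapsack problem ($TSKP$), accepting item $i$ in advance earns $r_i$. After all weights have been revealed, an accepted item may be removed at a penalty $d_i\ge r_i$, and any other item may be added for a reward $\bar r_i\le r_i$. The final content has to fit.

Kosuch [1] initiated the study of the approximability of this problem. For a list of $K$ scenarios she proved that the ratio $K^{-1/2+\epsilon}$ is NP-hard to achieve. She also showed that accepting nothing in advance has ratio $\min_i\bar r_i/r_i$. For independent weights, where the number of scenarios is exponential, she obtained the ratio $1/n$. To our knowledge these are still the best guarantees for independent weights. Her paper ends by asking whether on-off weights, rewards proportional to the weights, or a reduction to few canonical distributions lead to better algorithms.

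Our main result is an approximation scheme for arbitrary independent, explicitly given finite weight distributions (Theorem 5.1). If $d_i\le\lambda\bar r_i$ for all $i$, where $\lambda\ge 2$, it finds a $(1-\epsilon)$-approximate first-stage decision in time $N^{(\epsilon^{-1}\log\lambda)^{O(1)}}$. It is deterministic and respects the capacity exactly. Weights and probabilities may be arbitrary binary-encoded rationals. Together with our lower bounds, this gives the following picture for independent weights.

| Rewards and penalties | Algorithm | Lower bound |
|---|---|---|
| $d_i/\bar r_i$ bounded by a constant | $1-\epsilon$ in polynomial time | NP-hard to solve exactly [1] |
| positive integers, written in unary | $1-\epsilon$ in quasi-polynomial time | no constant ratio in time $N^{(\log N)^{1-\epsilon}}$ under ETH |
| unrestricted | $1/n$ [1] | $n^{-1+\epsilon}$ is NP-hard |

Under the same bound on $d_i/\bar r_i$, the scheme covers both variants proposed in [1]. It also covers mixtures of a constant number of product distributions. Some form of independence is needed: for an arbitrary list of scenarios there is no PTAS even when $\lambda=2$, unless $\mathcal P=\mathcal{NP}$. Finally, we observe that a constant number of scenarios admits a PTAS without any bound on $\lambda$. Unless $\mathcal P=\mathcal{NP}$, this refutes the conjecture of [1] that $\frac12$ is the best ratio in that case.

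The main difficulty is cancellation. The objective is an expected knapsack value minus a linear cost, and both terms can be about $\lambda$ times the optimum. Rounding a value, a weight or a probability by a factor $1+\epsilon$ may therefore destroy the whole profit. We overcome this in two steps.

1. An optimal solution cannot be improved by passing to a random subset of its items. From this we deduce that its objective splits into a linear part and a remainder that is only $O(\log(\lambda/\epsilon))$ times the optimum (Lemma 5.4).
2. In the remainder, the weights can be rounded up to polylogarithmically many values. Discarding a small random fraction of the items pays for the rounding, so no extra capacity is needed (Lemma 5.5).

Independent weights have mostly been studied in models without recourse, namely the chance-constrained knapsack problem [3] and the adaptive one [4]. The approximation schemes of Bhalgat, Goel and Khanna [5] and of Li and Yuan [6] for these problems enlarge the capacity. De [7] avoids this in the chance-constrained problem for several classes of distributions. Segev and Singla [8] and Liu [9] give schemes for selecting independent variables so as to maximize the expected sum of the largest ones. Their objectives contain no subtracted cost.

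Subtracted costs do occur in simultaneous search [10], simultaneous offering [11] and batched search [12]. In those models the realized values compete for a fixed number of slots rather than for a knapsack. A bound on the ratio between the prices of the two stages is also a familiar parameter in two-stage covering problems [13].

Several of our tools are borrowed. Mean-preserving discretization, Poisson approximation and dynamic programming over signatures are used in [6, 9, 14]. Paying for rounded weights by discarding items goes back to linear grouping [15]. Grouping variables into blocks of square-root size is a standard route to quasi-polynomial lower bounds; compare [16].

Section 2 states the problem, and Section 3 rewrites it as a selection problem. Section 4 contains the lower bounds and Section 5 the approximation scheme. Section 6 treats a constant number of scenarios.

## 2. Mathematical Formulation

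There are $n$ items, a capacity $c>0$, and numbers $0\le\bar r_i\le r_i\le d_i$. The nonnegative weight vector $\chi$ is generated as follows. A *regime* $k\in\{1,\dots,K\}$ is drawn with probability $p^k$. Given the regime, the weights are independent, and each has an explicitly listed finite distribution.

Independent weights are the case $K=1$. A list of $K$ scenarios is the case in which the regime determines all weights. All data are rational, and $N$ denotes the input length.

**Two-Stage Knapsack problem**

$$
\begin{aligned}
(TSKP)\quad&\max_{S\subseteq\{1,\dots,n\}}\ F(S)=\sum_{i\in S}r_i+\mathbb E\,\mathcal Q(S,\chi),\\
&\mathcal Q(S,\chi)=\max\Big\{\sum_{i\in A\setminus S}\bar r_i-\sum_{i\in S\setminus A}d_i\ :\ \sum_{i\in A}\chi_i\le c\Big\}.
\end{aligned}
$$

We write $OPT$ for the optimal value. A set $S$ is *$\rho$-approximate* if $F(S)\ge\rho\,OPT$.

### 2.1. Properties of the TSKP

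*Property 1.* Let $\kappa(v,\chi)$ be the optimal value of the deterministic knapsack problem with values $v$ and weights $\chi$. Put $v_i^S=d_i$ for $i\in S$ and $v_i^S=\bar r_i$ otherwise. As noted in [1],

$$F(S)=\mathbb E\,\kappa(v^S,\chi)-\sum_{i\in S}(d_i-r_i).$$

*Property 2.* Call $\lambda\ge2$ a *leverage bound* if $\mathbb E\,\kappa(d,\chi)\le\lambda\,OPT$. This is the only property of $\lambda$ that the algorithm uses. Here are two sufficient conditions.

- If $d_i\le\lambda\bar r_i$ for all $i$, then $\lambda$ is a leverage bound, because $OPT\ge F(\emptyset)=\mathbb E\,\kappa(\bar r,\chi)$.
- If each item always fits on its own and $d_i\le\beta r_i$ for all $i$, then $\max\{2,\beta n\}$ is a leverage bound, because $OPT\ge\max_i r_i$. This allows $\bar r=0$, the variant in which items can only be removed.

*Property 3.* Let $R_i$ be the optimal value of the instance that consists of item $i$ alone. These numbers are easy to compute. Subadditivity of the knapsack value gives $\max_iR_i\le OPT\le n\max_iR_i$; see [1].

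*Property 4.* We may assume that all weights are positive. To arrange this, scale the weights and the capacity to integers. Then replace each zero weight by $\frac1{2n}$ and $c$ by $c+\frac12$. The feasible packings do not change.

*Property 5.* The value $F(S)$ presumes an optimal second stage. Solving that stage by a knapsack FPTAS [2] with accuracy $\epsilon/\lambda$ costs at most $\epsilon\,OPT$.

## 3. Formulation of the TSKP as a selection problem

In the *selection problem* ($SP$), each of $n$ items has a finite set of *modes*. A mode has a rational cost and, for each of $K$ regimes, a list of *atoms*. An atom $a$ has a probability $p_a>0$, a value $v_a>0$ and a weight $w_a\in(0,c]$. The probabilities in a list sum to at most 1. Every item has a *void* mode, with cost 0 and no atoms.

A *plan* $\sigma$ chooses one mode per item, at total cost $g(\sigma)$. In regime $k$, each item independently draws at most one atom from the list of its mode, with the given probabilities. Let $X_\sigma^k$ be the set of atoms drawn.

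For a set $X$ of atoms, let $v(X)$ and $w(X)$ be its total value and weight. Let $\kappa(X)=\max\{v(A):A\subseteq X,\ w(A)\le c\}$. The problem is

$$(SP)\qquad F^*=\max_\sigma F(\sigma),\qquad F(\sigma)=\sum_{k=1}^K\mathbb E\,\kappa(X_\sigma^k)-g(\sigma).$$

**Proposition 3.1.** *A TSKP instance can be converted in polynomial time into an SP instance with $F^*=OPT$. Every plan $\sigma$ yields a set $S$ with $F(S)\ge F(\sigma)$ and satisfies $\sum_k\mathbb E\,\kappa(X_\sigma^k)\le\mathbb E\,\kappa(d,\chi)$.*

*Proof.* Give item $i$ a first-stage mode of cost $d_i-r_i$ and a second-stage mode of cost 0. In regime $k$, their atoms are the outcomes of $\chi_i$ with their conditional probabilities. The values are $p^kd_i$ and $p^k\bar r_i$, respectively. Omit atoms of value 0 or of weight above $c$.

Changing a void mode to a second-stage mode never lowers $F$. The claims now follow from Property 1. □

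*Remark.* The construction also works if $\bar r_i\le r_i\le d_i$ are functions of $\chi_i$, for instance fixed multiples of it. The first-stage mode then costs $\mathbb E[d_i-r_i]$. Theorem 5.1 holds for this variant with the same proof.

## 4. Non-approximability results

### 4.1. Independently distributed weights

Let $f_1,\dots,f_n$ be partial functions from $\{1,\dots,u\}$ to $\{1,\dots,m\}$. Two of them *conflict* if they differ at an argument where both are defined. Let $\omega$ be the largest size of a conflict-free subfamily.

**Lemma 4.1.** *Given such a family and an integer $s\ge\omega$, one can construct, in time polynomial in $n,u,\log m,\log s$, a TSKP instance with $n$ items and independent weights such that:*

1. *all rewards and penalties are positive integers of size at most $n^{O(1)}(2us)^{O(u)}$;*
2. *every $\rho$-approximate solution yields a conflict-free subfamily of size at least $\rho\omega/4$.*

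*Proof.* Put
$$M=40us,\qquad p=\frac1{108n^2M^{3u}},\qquad h=(u+1)m+1,\qquad c=2h+\tfrac12 .$$
All items have $\bar r=\frac1{2n}$, $r=1$ and $d=2/p^2$. Multiplying these by $2n$ gives the integers in the statement.

For each $x$ in the domain of $f_i$, item $i$ has two outcomes:
$$h+\big(xm+f_i(x)\big)\ \text{ with probability }pM^{-x},\qquad h-\big(xm+f_i(x)\big)\ \text{ with probability }pM^{x}.$$
We call them its *upper* and *lower* weight for $x$. An item with such a weight is *active*, which has probability at most $P=3pM^u\le\frac1{2n}$. An inactive item has weight $\frac1{2n}$.

One active item fits together with all inactive ones. The same holds for two active items, unless they *overflow*. They overflow exactly in the following two cases:

- both have upper weights;
- one item $i$ has its upper weight for $x$, the other item $j$ has its lower weight for $y$, and either $x>y$, or $x=y$ and $f_i(x)>f_j(x)$.

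Hence two items without a conflict overflow with probability at most
$$p^2\Big(\big(\textstyle\sum_xM^{-x}\big)^2+2\sum_{x>y}M^{y-x}\Big)\le\frac{5up^2}M .$$

Accept a conflict-free family of size $\omega$, and remove all its active items whenever the capacity is exceeded. The number removed is at most twice the number of overflowing pairs plus three times the number of active triples. The expected penalty is therefore at most
$$d\Big(\omega^2\frac{5up^2}M+\frac{\omega^3P^3}2\Big)=\frac{10u\omega^2}M+27\omega^3pM^{3u}\le\frac\omega2 .$$
Thus $OPT\ge\omega/2$.

Conversely, let $S$ contain $e(S)$ conflicting pairs. For each of them, with probability at least $p^2(1-nP)\ge p^2/2$, this pair overflows and all other items are inactive. These events are disjoint, and each forces a removal. So $F(S)\le|S|-e(S)+\frac12$.

Deleting one member of each conflicting pair, or taking a single function, gives a conflict-free family of size at least $\max\{1,|S|-e(S)\}\ge F(S)/2$. □

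**Theorem 4.2.** *For every $\epsilon>0$, the TSKP with independent weights has no polynomial-time $n^{-1+\epsilon}$-approximation, unless $\mathcal P=\mathcal{NP}$.*

*Proof.* Given a graph on $n$ vertices, let $f_i$ map vertex $i$ to 2 and its neighbours to 1. Two functions conflict exactly if their vertices are adjacent. Apply Lemma 4.1 with $u=s=n$. By [17], maximum independent set is NP-hard to approximate within $n^{-1+\epsilon'}$ for every $\epsilon'>0$. □

**Theorem 4.3.** *Assume the Exponential Time Hypothesis (ETH), and fix $\rho,\epsilon\in(0,1)$. No algorithm finds $\rho$-approximate solutions of the TSKP with independent weights in time $N^{(\log N)^{1-\epsilon}}$, even if all rewards and penalties are positive integers written in unary.*

*Proof.* Under ETH, 3-SAT with $m_0$ clauses cannot be decided in time $2^{o(m_0)}$ [18]. Dinur [19] converts such a formula in polynomial time into $\mu=m_0(\log m_0)^{O(1)}$ constraints, each on $O(1)$ Boolean variables. If the formula is satisfiable, all constraints can be satisfied simultaneously. Otherwise at most half of them can.

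Split the variables into $u=\lceil\sqrt\mu\rceil$ blocks of size $O(\sqrt\mu)$. Fix an integer $t$ with $2^{-t}<\rho/4$. For every $t$-tuple of constraints, consider the assignments to the blocks it touches that satisfy the whole tuple. Each such assignment is a partial function on the set of blocks. This gives a family of $2^{O(\sqrt\mu)}$ functions.

Distinct functions of the same tuple conflict, and a conflict-free family extends to a full assignment. Thus $\omega=\mu^t$ for a satisfiable formula, and $\omega\le(\mu/2)^t$ otherwise.

Lemma 4.1 with $s=\mu^t$ gives an instance of length $N=2^{O(\sqrt\mu\log\mu)}$, even with unary rewards and penalties. A $\rho$-approximate solution distinguishes the two cases. Finally, $N^{(\log N)^{1-\epsilon}}=2^{o(m_0)}$. □

### 4.2. Dependent weights with a bounded penalty ratio

**Proposition 4.4.** *Unless $\mathcal P=\mathcal{NP}$, the TSKP with an explicit list of scenarios has no PTAS, even if $d_i=2\bar r_i$ for all $i$.*

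*Proof.* Take a cubic graph with $K$ edges. The items are its vertices, and the equally likely scenarios are its edges. In scenario $\{i,j\}$, items $i$ and $j$ have weight $c=1$, and all others have weight 2. Put $\bar r_i=1$, $d_i=2$ and $r_i=2-1/K$.

If $S$ leaves $e(S)$ edges uncovered, then $F(S)=2-(|S|+e(S))/K$. Every vertex cover has at least $K/3$ vertices. Hence a $(1-\epsilon)$-approximate $S$ yields a vertex cover within a factor $1+6\epsilon$ of the minimum. Vertex cover in cubic graphs has no PTAS unless $\mathcal P=\mathcal{NP}$ [20]. □

## 5. An approximation scheme for independently distributed weights

**Theorem 5.1.** *There is a deterministic algorithm that, given a TSKP instance with $K$ regimes, a leverage bound $\lambda$ and $\epsilon\in(0,\frac12]$, finds a $(1-\epsilon)$-approximate solution in time $N^{(K\epsilon^{-1}\log\lambda)^{O(1)}}$.*

Fix $K$. By Property 2, this is a PTAS if the ratios $d_i/\bar r_i$ are bounded by a constant. It is a quasi-polynomial scheme if they are quasi-polynomially bounded. We derive it from an additive statement.

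**Theorem 5.2.** *Let $\lambda\ge2$ and $\epsilon\in(0,\frac12]$. Suppose that an SP instance of length $N$ has $F^*\le1$ and satisfies $\sum_k\mathbb E\,\kappa(X_\sigma^k)\le\lambda$ for every plan $\sigma$. Then a plan of value at least $F^*-\epsilon$, and a number $z$ with $|z-F^*|\le\epsilon$, can be computed deterministically in time $N^{(K\epsilon^{-1}\log\lambda)^{O(1)}}$.*

*Proof of Theorem 5.1.* If $\max_iR_i=0$, return the empty set. Otherwise start with $U=n\max_iR_i\ge OPT$. Divide all values and costs in Proposition 3.1 by $U$, and apply Theorem 5.2 with accuracy $\epsilon/20$.

If $z\le\frac14$, then $OPT\le U/2$, so we halve $U$ and repeat. Otherwise $OPT\ge U/5$, and the plan yields a $(1-\epsilon)$-approximate set. By Property 3 there are at most $1+\log_2n$ rounds. □

The rest of this section proves Theorem 5.2. It suffices to achieve error $O(K\epsilon)$ when $\lambda$ and $1/\epsilon$ are integers and $K\epsilon$ is below a small absolute constant. Put
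$$\Lambda=\lambda/\epsilon,\qquad L=\lceil C\log_2\Lambda\rceil,\qquad\delta=2^{-L},\qquad\eta=\epsilon/L .$$
Here $C$ is a large absolute constant, and $\epsilon$ is small enough that $20\le L\le\Lambda$.

A quantity is *negligible* if it is at most $\Lambda^{O(1)}\sqrt\delta$. The exponents hidden in this notation will not depend on $C$. We can therefore choose $C$ so that every negligible quantity below is at most $\epsilon$.

For a sum $Z$ of independent $[0,1]$-valued variables with mean $\mu$, we use the Chernoff bounds
$$\Pr[Z\ge t]\le2^{-t}\quad(t\ge6\mu),\qquad\Pr[|Z-\mu|\ge s\mu]\le2e^{-s^2\mu/3}\quad(0<s\le1).\tag{1}$$

### 5.1. Bounding the range of the values

**Lemma 5.3.** *The instance can be modified so that all values lie in $[\Lambda^{-2},\Lambda^2]$. For every plan, $F$ changes by $O(K\epsilon)$, and afterwards $\mathbb E\,\kappa(X_\sigma^k)\le\Lambda$ in every regime.*

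*Proof.* We make two modifications. To analyse each, fix a plan and a regime, and let $X$ and $X'$ be the sets drawn before and after it.

*Huge values.* Delete every atom $a$ with $v_a>\Lambda^2$, and subtract $p_av_a$ from the cost of its mode. The probability $\tau$ that $X$ contains a deleted atom is at most $\lambda/\Lambda^2$. Let $b$ be $\mathbb E\,\kappa(X')$ plus the sum of $p_av_a$ over the deleted atoms of this plan and regime. Clearly $\mathbb E\,\kappa(X)\le b$.

Conditioning on the absence of deleted atoms preserves independence and only increases the probabilities of the other atoms. So these outcomes contribute at least $(1-\tau)\mathbb E\,\kappa(X')$ to $\mathbb E\,\kappa(X)$. Each deleted atom $a$ is the only deleted atom in $X$ with probability at least $(1-\tau)p_a$. Hence $\mathbb E\,\kappa(X)\ge(1-\tau)b$, and the error is at most $2\tau\lambda\le2\epsilon^2$.

*Tiny values.* Let $v_0=\Lambda^{-2}$. Replace each atom with $v_a<v_0$ by an enlarged atom of value $v_0$, weight $w_av_0/v_a$ and probability $p_av_a/v_0$. Enlarged atoms heavier than $c$ do not affect $\kappa$ and are deleted afterwards.

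Given $X$, generate $X'$ by enlarging each tiny atom with probability $v_a/v_0$ and deleting it otherwise. Number the tiny atoms of $X$ by nondecreasing $w_a/v_a$. Let $V_j$ and $V'_j$ be the total values of the first $j$ of them in $X$ and in $X'$. Put
$$Z=\max_{j\ge0}\big(|V'_j-V_j|-V_j/\Lambda\big).$$
A Bernoulli variable $\xi$ with mean $q$ satisfies $\mathbb E\,e^{t(\xi-q)}\le e^{t^2q}$ for $|t|\le1$. Thus $\exp(\pm\Lambda(V'_j-V_j)-V_j)$ is a supermartingale for either sign. The maximal inequality gives $\Pr[Z>x]\le2e^{-\Lambda x}$, and so $\mathbb EZ\le2/\Lambda$.

Take an optimal packing of either $X$ or $X'$. By the greedy rule, and at a loss of at most $v_0$, we may assume that its tiny or enlarged atoms are exactly those numbered up to some $j$. The number $\Delta=Z+V_j/\Lambda$ bounds $|V'_l-V_l|$ for all $l\le j$. Since $V_j\le2(V'_j+Z)$, we have $\Delta=O\big(Z+(\kappa(X)+\kappa(X'))/\Lambda\big)$.

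In the other set, take the atoms numbered up to $j$. Delete them from the back until value at least $2\Delta$ has been deleted, or nothing is left. Every suffix now has at most the value it had in the packing we started from. By summation by parts, the total weight is no larger either.

The total loss in value is at most $3\Delta+2v_0$. Therefore
$$|\mathbb E\,\kappa(X)-\mathbb E\,\kappa(X')|=O\big((1+\mathbb E\,\kappa(X)+\mathbb E\,\kappa(X'))/\Lambda\big).$$
It follows that $\mathbb E\,\kappa(X')\le2\lambda\le\Lambda$, and that the difference is $O(\epsilon)$. □

From now on we work with the modified instance, and $\sigma$ denotes an optimal plan for it. Thus $0\le F(\sigma)\le2$.

### 5.2. The structure of an optimal plan

Fix a regime. Write $X=X_\sigma^k$, and let $A=A(X)$ be an optimal packing of $X$.

An atom is *small* if $w_a\le c/2$, and *large* otherwise. Order the small atoms of all modes by nonincreasing density $v_a/w_a$, and the large ones by nonincreasing value. Let $\hat v_a$ be the largest power of two not exceeding $v_a$. A *labelling* is specified as follows.

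- An initial segment of the small atoms is *positive*. The other small atoms are *negative*.
- For each power of two $\hat v$, the large atoms with $\hat v_a=\hat v$ whose weight reaches some threshold are *blocked*.
- An initial segment of the unblocked large atoms is *positive*. The other unblocked large atoms are *negative*.

There are $N^{O(L)}$ labellings. We write $X^+$ for the set of positive atoms in $X$. The next lemma says that, for a suitable labelling, little positive value is rejected and little other value is packed.

**Lemma 5.4.** *There are a labelling and a number $\Gamma=O(L)$ such that:*

*(a) $\mathbb E\,v(X^+\setminus A)\le\Gamma$;*

*(b) every multiset of negative atoms of weight at most $c$ has value at most $\Gamma$;*

*(c) the expected value of the blocked atoms in $A$ is negligible.*

*Proof.* Let $T$ contain each item independently with probability $\rho$. Let $\sigma_T$ be the plan obtained by making all other items void. Let $X_T$ and $A_T$ be the parts of $X$ and $A$ that come from $T$. Then
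$$2\ge\mathbb E\,F(\sigma_T)=\rho F(\sigma)+\sum_{\text{regimes}}\mathbb E[\kappa(X_T)-v(A_T)].$$
All terms on the right are nonnegative. So, in our regime and for every $\rho$,
$$\mathbb E[\kappa(X_T)-v(A_T)]\le2.\tag{2}$$

*The labelling.* The positive small atoms form the shortest initial segment in which the atoms of $\sigma$ satisfy $\sum p_aw_a\ge2c$. Let $\theta$ be the density of its last atom. If there is no such segment, all small atoms are positive and $\theta=0$. Let $X_1$ be the set of positive small atoms in $X$. Then $\mathbb E\,w(X_1)\le5c/2$.

For a large atom $a$ and a small atom $b$, put
$$z_a(b)=\min\Big\{1,\ \frac{v_b}{\hat v_a},\ \frac{w_b}{c-w_a}\Big\},\qquad Z_a=\sum_{b\in X_1}z_a(b),$$
where $w_b/0=\infty$. Block $a$ if $\mathbb EZ_a>20L$. For fixed $\hat v_a$, the variable $Z_a$ is pointwise nondecreasing in $w_a$, so this is a threshold rule.

The positive large atoms form the shortest initial segment of the unblocked ones in which the atoms of $\sigma$ satisfy $\sum p_a\ge2$. Let $v^*$ be the value of its last atom. If there is no such segment, all unblocked large atoms are positive and $v^*=0$. Let $X_2$ be the set of positive large atoms in $X$. Then $\mathbb E|X_2|\le3$.

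Put $\ell_j=\mathbb E\,v(X_j\setminus A)$ for $j=1,2$, so that $\mathbb E\,v(X_j)\le\ell_j+\Lambda$. We have
$$v(X_1\setminus A)\ge\theta\,(w(X_1)-c),\qquad v(X_2\setminus A)\ge v^*(|X_2|-1).$$
Taking expectations gives $\theta c\le\ell_1$ and $v^*\le\ell_2$.

A multiset as in (b) contains at most one large atom, so its value is at most $\theta c+v^*$. Thus (a) and (b) hold with $\Gamma=\ell_1+\ell_2$. It remains to bound $\ell_1$ and $\ell_2$, and to prove (c).

*Bound on $\ell_1$.* Let $G$ be the event $w(X_1)\le Lc$. By (1), it fails with probability at most $\delta$, even conditionally on any one given atom being drawn.

Take $\rho=1/(8L)$. Pack $A_T\cup(X_1\cap X_T)$ if this set fits, and $A_T$ otherwise. Fix $X$ satisfying $G$ and an atom $a\in X_1\setminus A$. Given $a\in X_T$, the other atoms of the union have expected weight at most $\rho(L+1)c\le c/4$. By Markov's inequality, the union then fits with probability at least $\frac12$. Hence (2) gives
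$$2\ge\frac\rho2\big(\ell_1-\delta(\ell_1+\Lambda)\big),$$
and so $\ell_1=O(L)$.

*Bound on $\ell_2$.* For a positive large atom $a$ of $\sigma$, let $G_a$ be the event that $Z_a\le120L$ and $|X_2\setminus\{a\}|\le L$. By (1), given $a\in X$, it fails with probability at most $2\delta$.

Take $\rho=1/(500L)$. Say that $a\in X_2\setminus A$ *succeeds* if

- $X_2\cap X_T=\{a\}$,
- $A_T$ contains no large atom, and
- $\sum_{b\in X_1\cap X_T}z_a(b)\le\frac12$.

At most one atom succeeds. Given $X$ satisfying $G_a$, and given $a\in X_T$, the probability that $a$ fails is at most $\rho(L+1+240L)\le\frac12$.

Suppose $a$ succeeds. Remove from $A_T$ its negative small atoms. Also remove the atoms $b\in X_1$ with $z_a(b)=v_b/\hat v_a$, whose total value is at most $v_a/2$. Every remaining atom has $z_a(b)=w_b/(c-w_a)$, so $a$ now fits.

The negative small atoms of $A_T$ have expected value at most $\rho\theta c\le\rho\ell_1$. Hence (2) gives
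$$2\ge\frac\rho4\big(\ell_2-2\delta(\ell_2+\Lambda)\big)-\rho\ell_1,$$
and so $\ell_2=O(L)$.

*Proof of (c).* Suppose that $G$ holds and that $A$ contains a large atom $a$. The atoms of $X_1\cap A$ contribute at most 1 to $Z_a$.

The atoms of $X_1\setminus A$ can be split into at most $4L+1$ groups of weight at most $c/2$. Any one group could replace $a$ in $A$, so its value is at most $v_a<2\hat v_a$. Therefore $Z_a\le8L+3\le10L$.

If $a$ is blocked, the lightest blocked atom $a'$ with $\hat v_{a'}=\hat v_a$ then has $Z_{a'}\le10L\le\mathbb EZ_{a'}/2$. There are $O(L)$ candidates for $a'$, and for each this has probability at most $\delta$ by (1). So $A$ contains a blocked atom with probability $O(L\delta)$. It contains at most one, of value at most $\Lambda^2$. □

### 5.3. Rounding the weights without enlarging the capacity

A *point* consists of a label (positive or negative), a value and a weight. Values and weights are positive numbers for both labels. For a finite multiset $Y$ of points, with positive part $Y^+$ and negative part $Y^-$, define
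$$\Phi(Y)=\kappa(Y)-v(Y^+)=\max\big\{v(P^-)-v(Y^+\setminus P):P\subseteq Y,\ w(P)\le c\big\}.$$
We need two properties of this function.

**(P1)** $\Phi$ does not increase if we raise a weight, raise the value of a positive point, lower the value of a negative point, add a positive point, or delete a negative point. Adding a point changes $\Phi$ by at most the value of that point.

**(P2)** Suppose every packing of negative points has value at most $\Gamma$. Then $-v(Y^+)\le\Phi(Y)\le\Gamma$ and $\sum_{x\in Y^-}(\Phi(Y)-\Phi(Y-x))\le\Gamma$. Deleting each point with probability $\eta$ lowers $\Phi$ by at most $\eta\Gamma$ in expectation.

Property (P1) is immediate from the two formulas for $\Phi$. For (P2), keep what remains of an optimal $P$ after the deletions.

Given a labelling, round the values of positive atoms up, and those of negative atoms down, to powers of $1+\eta$. Atoms with the same label and rounded value form a *class*. There are $O(L/\eta)$ classes.

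A *rule* consists of a labelling and, for each class, a set of atom weights called its *grid*. The rule drops the blocked atoms and the atoms that are heavier than their whole grid. It turns every other atom into a point, by rounding its value as above and its weight up to the grid. The resulting points are called *types*.

Given a rule for each regime and any plan $\sigma'$, let $Y_{\sigma'}^k$ be the multiset of types obtained from $X_{\sigma'}^k$. Define
$$\pi(\sigma')=\sum_ap_av_a-g(\sigma'),\qquad\Psi(\sigma')=\pi(\sigma')+\sum_k\mathbb E\,\Phi(Y_{\sigma'}^k).$$
The sum in $\pi$ runs over the positive, undropped atoms of $\sigma'$ in all regimes, and it uses their *unrounded* values. The function $\pi$ is additive over the items. By (P1), for all rules and all plans,
$$\Psi(\sigma')\le F(\sigma').\tag{3}$$

Now fix a regime again, with the labelling of Lemma 5.4. By part (b) of that lemma, (P2) applies to all multisets considered below. Let $Y_{\sigma',q}$ be obtained from $Y^k_{\sigma'}$ by retaining each item independently with probability $q$.

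**Lemma 5.5.** *There are grids of size $(L/\epsilon)^{O(1)}$ that drop no positive atom of $\sigma$ and satisfy, for $q=1-2\eta$,*
$$\mathbb E\,\Phi(Y_{\sigma,q})\ge\mathbb E\,v(A)-\mathbb E\,v(X^+)-O(\epsilon).$$
*In particular, $\mathbb E\,\Phi(Y_{\sigma,q})\ge-O(L)$.*

*Proof.* The last assertion follows from the first by Lemma 5.4(a).

*Step 1: values.* Drop the blocked atoms from $X$ and round the values. Evaluate the second formula for $\Phi$ at the unblocked part of $A$. By Lemma 5.4, its expectation is at least $\mathbb E\,v(A)-\mathbb E\,v(X^+)-2\eta\Gamma$, up to a negligible term.

In each negative class, let $t$ be the least weight such that the atoms of $\sigma$ of weight at most $t$ have total probability at least $\Lambda^4$. If $t$ exists, drop all heavier atoms of the class.

A packing contains at most $2\Gamma\Lambda^2\le\Lambda^4/2$ negative points. By (1), except with probability $\delta$, at least $\Lambda^4/2$ points of the class with weight at most $t$ are drawn. The heavier ones are then not needed. The loss never exceeds $\Gamma$, so it is negligible in expectation.

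Call the resulting multiset $X^\circ$. We have shown
$$\mathbb E\,\Phi(X^\circ)\ge\mathbb E\,v(A)-\mathbb E\,v(X^+)-O(\epsilon).\tag{4}$$
We also note that the positive atoms of $\sigma$ have total probability at most
$$\Lambda^2\,\mathbb E\,v(X^+)\le\Lambda^2(\Lambda+\Gamma)\le\Lambda^4.\tag{5}$$

*Step 2: the grids.* Fix a class. List the distinct weights of its remaining atoms of $\sigma$ as $t_1,\dots,t_m$. Use decreasing order for a positive class and increasing order for a negative class. If there are no such atoms, the grid is empty.

Let $p_i(j)$ be the probability that item $i$ draws an atom of this class with weight among $t_1,\dots,t_j$. For a set $R$ of items, put $p_R(j)=\sum_{i\in R}p_i(j)$. By Step 1, $\sum_ip_i(m-1)\le\Lambda^4$.

Put $J=\lceil24L/\eta\rceil$ and $\zeta=\eta/(2J+2)$. For $0\le h\le J$, let $M_h(j)$ be the sum of all but the $h$ largest of the numbers $p_i(j)$. It is nondecreasing in $j$.

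Mark the index 1. After marking $j<m$, mark the least $j'>j$ such that $j'=m$ or
$$M_h(j')>(1+\zeta)M_h(j)+\delta\quad\text{for some }h\le J.$$
The weights with marked indices form the grid. Every mark other than 1 and $m$ multiplies one of the quantities $M_h+\delta/\zeta$ by at least $1+\zeta$. Hence there are $O(JL/\zeta)=(L/\epsilon)^{O(1)}$ marks.

**Claim 5.6.** *Let $R$ contain each item independently with probability $\alpha\ge\eta$, and let $j<j'$ be consecutive marks. With probability at least $1-2\delta$,*
$$p_R(j'-1)-p_R(j)\le\eta\,p_R(j)+2\delta.\tag{6}$$

*Proof of the claim.* Put $x_i=p_i(j)$ and $y_i=p_i(j'-1)\ge x_i$. Renumber the items so that $y_1\ge y_2\ge\cdots$. Inequality (6) is trivial if $R$ is empty. Otherwise let $h+1$ be the first element of $R$. The event $h>J$ has probability at most $(1-\eta)^J\le\delta$.

Condition on a value $h\le J$. We assert that, with probability at least $1-\delta$,
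$$\sum_{i>h}y_i\le(J+1)\,y(R).$$
This is certain if $\sum_{i>h+1}y_i\le Jy_{h+1}$. Otherwise apply (1) to the variables $\mathbf 1_{i\in R}\,y_i/y_{h+1}$ with $i>h+1$, whose sum has mean at least $24L$. With probability at least $1-\delta$ we get $y(R)\ge\frac\eta2\sum_{i>h}y_i$, which suffices.

Since $\sum_{i>h}x_i\ge M_h(j)$, the marking rule now gives
$$y(R)-x(R)\le\sum_{i>h}(y_i-x_i)\le M_h(j'-1)-M_h(j)\le\zeta\sum_{i>h}y_i+\delta\le\frac\eta2\,y(R)+\delta .$$
Rearranging yields (6). □

*Step 3: interpolation.* For a remaining atom $a$ of $\sigma$, write $a$ also for its point in $X^\circ$, and $\bar a$ for its type.

For $s\in[0,1]$, define a random multiset $Y=Y(s)$ as follows. Each item is independently *absent* with probability $\alpha=\eta(1+s)$. An item that is present and draws $a$ contributes $\bar a$ with probability $s$, and $a$ otherwise. Let $R$ be the set of absent items, and let $\varphi(s)=\mathbb E\,\Phi(Y(s))$.

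Then $\varphi(1)=\mathbb E\,\Phi(Y_{\sigma,q})$. By (P2), $\varphi(0)\ge\mathbb E\,\Phi(X^\circ)-\eta\Gamma$. In view of (4), it suffices to prove $\varphi'(s)\ge-O(\epsilon)$.

Let $Y_{-i}$ be $Y$ without the contribution of item $i$. For an atom $a$ of item $i$, put
$$D_a=\mathbb E[\Phi(Y_{-i}+a)-\Phi(Y_{-i})]=\frac1\alpha\,\mathbb E\big[\mathbf 1_{i\in R}\,(\Phi(Y+a)-\Phi(Y))\big].$$
Define $\bar D_a$ in the same way with $\bar a$. By (P1), $\bar D_a\le D_a$. Moreover, the differences inside the expectations are nonpositive for positive atoms and nonnegative for negative atoms.

Fix a class and an outcome $(Y,R)$. Let $e(j)$ be the absolute change of $\Phi(Y)$ when a point of this class with weight $t_j$ is added. By (P1) and the order of the $t_j$, the function $e$ is nonincreasing and at most $2\Lambda^2$.

Suppose the weight of $a$ has an index strictly between consecutive marks $j<j'$. Then $\Phi(Y+a)-\Phi(Y+\bar a)\le e(j)-e(j')$. For a marked index the difference is 0.

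Let $\sum^R$ denote summation over the atoms of the class that belong to items of $R$. If (6) holds for all pairs of consecutive marks, then
$$
\begin{aligned}
\sum\nolimits^Rp_a\big(\Phi(Y+a)-\Phi(Y+\bar a)\big)&\le\sum_{(j,j')}\big(\eta\,p_R(j)+2\delta\big)\big(e(j)-e(j')\big)\\
&\le\eta\sum\nolimits^Rp_a\,|\Phi(Y+a)-\Phi(Y)|+4\delta\Lambda^2 .
\end{aligned}
$$
The second step telescopes. An atom of index $l$ is counted in $p_R(j)$ only for $j\ge l$, and the corresponding differences sum to at most $e(l)$.

If (6) fails for some pair, the left side is still at most $2\Lambda^6$. Take expectations, divide by $\alpha$ and apply Claim 5.6. For every class we obtain, up to a negligible term,
$$\sum_ap_a(D_a-\bar D_a)\le\eta\sum_ap_a|D_a|.\tag{7}$$

The expectation of $\Phi$ is affine in the distribution of each item. Summing now over all classes,
$$\varphi'(s)=-\eta\sum_ap_a\big((1-s)D_a+s\bar D_a\big)-(1-\alpha)\sum_ap_a(D_a-\bar D_a).$$
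By $\bar D_a\le D_a$ and (7), up to a negligible term,
$$\varphi'(s)\ge-\eta\sum_ap_a(D_a+|D_a|)=-2\eta\sum_{a\text{ negative}}p_aD_a .$$
Thus, for positive atoms, the growing probability of absence pays for the rounding.

For the negative atoms, (P2) gives $(1-\alpha)\sum p_a\bar D_a\le\Gamma$. By (7), $(1-\eta)\sum p_aD_a$ exceeds $\sum p_a\bar D_a$ by at most a negligible amount. So $\sum_{a\text{ negative}}p_aD_a=O(L)$, and $\varphi'(s)\ge-O(\eta L)=-O(\epsilon)$. □

### 5.4. Plans with the same signature

Use the rules of Lemma 5.5 in all regimes. Let $Q=(L/\epsilon)^{O(1)}$ bound the number of types in one regime. Types of different regimes are regarded as distinct. Put
$$\mu_0=\lceil100L/\eta^2\rceil,\qquad B=12Q\mu_0,\qquad\gamma=\eta/B^2 .$$
Let $p_{i\tau}$ be the probability that item $i$ produces type $\tau$ under $\sigma$. For a set $H$ of items, let $\mu_\tau=\sum_{i\notin H}p_{i\tau}$. Call $\tau$ *rare* if $\mu_\tau\le\delta$, *sparse* if $\delta<\mu_\tau\le\mu_0$, and *dense* otherwise.

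Start with $H=\emptyset$. As long as some sparse type $\tau$ and some $i\notin H$ have $p_{i\tau}>\gamma\mu_\tau$, add $i$ to $H$. Such a step multiplies $\mu_\tau$ by less than $1-\gamma$, so each type causes $O(L/\gamma)$ steps. At the end,
$$|H|=O(KQL/\gamma),\qquad p_{i\tau}\le\gamma\mu_\tau\quad\text{for all sparse }\tau\text{ and all }i\notin H.\tag{8}$$

Consider a plan $\sigma'$ with type probabilities $p'_{i\tau}$. Its *signature* records, for each type $\tau$, the sum and the maximum over $i\notin H$ of the integers $\lfloor np'_{i\tau}/(\gamma\delta)\rfloor$.

**Lemma 5.7.** *Suppose that $\sigma'$ agrees with $\sigma$ on $H$ and has the same signature as $\sigma$. Put $q'=(1-\eta)q$. Then, in every regime,*
$$\mathbb E\,\Phi(Y_{\sigma',q'})\ge\mathbb E\,\Phi(Y_{\sigma,q})-O(\epsilon).$$

*Proof.* Let $\mu'_\tau=\sum_{i\notin H}p'_{i\tau}$. Equality of the signatures gives $|\mu'_\tau-\mu_\tau|\le\gamma\delta$. Together with (8), it gives $p'_{i\tau}\le3\gamma\mu'_\tau$ for sparse $\tau$ and $i\notin H$.

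Let $\Xi$ be the fixed multiset with $n_\tau$ copies of each dense type $\tau$ of the regime, where
$$n_\tau=\lfloor(1-\eta/2)q\mu_\tau\rfloor\ \text{ for positive }\tau,\qquad n_\tau=\lceil(1-2\eta)q\mu_\tau\rceil\ \text{ for negative }\tau .$$
Obtain $W$ from $Y_{\sigma,q'}$ by replacing all rare and dense points of items outside $H$ with $\Xi$. Obtain $W'$ from $Y_{\sigma',q'}$ in the same way. We compare $Y_{\sigma,q}$, $W$, $W'$ and $Y_{\sigma',q'}$ in turn.

By (5), the number of positive points in each of these multisets has second moment $\Lambda^{O(1)}$. By (P2), so does $\Phi$. By the Cauchy–Schwarz inequality, an event of probability $\Lambda^{O(1)}\delta$ therefore contributes negligibly to the expectations.

*From $Y_{\sigma,q}$ to $W$.* Generate $Y_{\sigma,q'}$ by deleting each point of $Y_{\sigma,q}$ with probability $\eta$. By (1), the following holds for $Y_{\sigma,q}$ except with probability $Q\delta$. The items outside $H$ produce no rare point, and they produce $(1\pm\eta/4)q\mu_\tau$ points of each dense type $\tau$.

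On this event, take an optimal packing of $Y_{\sigma,q}$. Suppose it contains $b_\tau$ points of dense type $\tau$ from items outside $H$. In $W$, pack $\min\{b_\tau,n_\tau\}$ copies from $\Xi$, together with the other packed points that survive the deletion.

The unpacked positive value does not increase. The packed negative value loses at most a fraction $3\eta$ in expectation. Hence
$$\mathbb E\,\Phi(W)\ge\mathbb E\,\Phi(Y_{\sigma,q})-O(\epsilon)\ge-O(L).\tag{9}$$

*From $W$ to $W'$.* These two multisets differ in distribution only in the sparse points from outside $H$, which are independent of the rest.

In either multiset, let $x_{i\tau}$ be the probability that item $i\notin H$ contributes the sparse type $\tau$. Put $\nu_\tau=\sum_ix_{i\tau}$ and $x_i=\sum_\tau x_{i\tau}$. Then $x_{i\tau}\le3\gamma\nu_\tau$, $\sum_\tau\nu_\tau\le B/6$ and $x_i\le\gamma B/2$. By (1), more than $B$ such points occur with probability at most $\delta$.

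Consider a count vector $(m_\tau)$ with total $m\le B$, and list its points as $\tau_1,\dots,\tau_m$. Its probability is
$$\frac1{\prod_\tau m_\tau!}\sum_{i_1,\dots,i_m\text{ distinct}}\ \prod_{l=1}^mx_{i_l\tau_l}\prod_{i\notin H\cup\{i_1,\dots,i_m\}}(1-x_i).$$
The last product equals $\exp(-\sum_\tau\nu_\tau\pm O(\gamma B^2))$. If the $i_l$ are drawn independently with probabilities $x_{i\tau_l}/\nu_{\tau_l}$, they are distinct with probability at least $1-3\gamma\binom m2$. Since $\gamma B^2=\eta$, the count vector has probability
$$(1\pm O(\eta))\prod_\tau\frac{e^{-\nu_\tau}\nu_\tau^{m_\tau}}{m_\tau!}.$$
The means $\nu_\tau$ for $W$ and $W'$ agree up to factors $1\pm\gamma$. So the two probabilities agree up to a factor $1\pm O(\eta)$.

Apply this to the nonnegative function $\Gamma-\Phi$. Up to a negligible term,
$$\mathbb E[\Gamma-\Phi(W')]\le(1+O(\eta))\,\mathbb E[\Gamma-\Phi(W)].$$
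By (9), the expectation on the right is $O(L)$. Hence $\mathbb E\,\Phi(W')\ge\mathbb E\,\Phi(W)-O(\epsilon)$.

*From $W'$ to $Y_{\sigma',q'}$.* In $Y_{\sigma',q'}$, the number of points of dense type $\tau$ from outside $H$ has mean $(1\pm\gamma)(1-\eta)q\mu_\tau$. By (1), except with probability $2Q\delta$, the items outside $H$ produce

- no rare point,
- at most $n_\tau$ points of each positive dense type, and
- at least $n_\tau$ points of each negative dense type.

On this event, (P1) gives $\Phi(Y_{\sigma',q'})\ge\Phi(W')$. □

### 5.5. The algorithm

*Proof of Theorem 5.2.* Apply Lemma 5.3, and then proceed as follows.

1. Enumerate all choices of one rule per regime with the grid sizes of Lemma 5.5. Enumerate all sets $H$ within the size bound in (8), and all choices of modes on $H$.
2. For each such choice and each attainable signature, find a plan $\sigma'$ with this signature and these modes on $H$ that maximizes $\pi$. Since $\pi$ is additive, dynamic programming over the items does this.
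3. For each resulting plan, compute $\mathbb E\,\Psi(\sigma'_T)$, where $T$ retains each item independently with probability $q'$. Keep the plan and the rules with the largest value.
4. By the method of conditional expectations, fix $T$ so that $z=\Psi(\sigma'_T)$ is at least this value. Return $\sigma'_T$ and $z$.

*Running time.* Step 1 has $N^{K(L/\epsilon)^{O(1)}}$ choices. There are at most $(1+n^2/(\gamma\delta))^{2KQ}=N^{O(KQL)}$ signatures.

In one regime there are at most $(n+1)^Q$ vectors of type counts. Their distribution can be computed exactly by convolution, also when some decisions about $T$ have been fixed. For each vector, $\Phi$ is found by enumerating its subvectors. The total time is within the stated bound.

*Guarantee.* One choice in Step 1 consists of the rules of Lemma 5.5, the set $H$ of (8), and the modes of $\sigma$ on $H$. For the signature of $\sigma$, Step 2 then finds a plan $\sigma'$ with $\pi(\sigma')\ge\pi(\sigma)$.

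For these rules,
$$F(\sigma)=\pi(\sigma)+\sum_{\text{regimes}}\big(\mathbb E\,v(A)-\mathbb E\,v(X^+)\big).$$
So Lemma 5.4(a) gives $\pi(\sigma)\le2+O(KL)$. By Lemmas 5.5 and 5.7,
$$
\begin{aligned}
\mathbb E\,\Psi(\sigma'_T)&=q'\pi(\sigma')+\sum_{\text{regimes}}\mathbb E\,\Phi(Y_{\sigma',q'})\\
&\ge F(\sigma)-(1-q')\,\pi(\sigma)-O(K\epsilon)\ \ge\ F(\sigma)-O(K\epsilon),
\end{aligned}
$$
because $1-q'\le3\epsilon/L$.

Thus $z\ge F(\sigma)-O(K\epsilon)$. By (3), the value of the returned plan lies between $z$ and $F(\sigma)$. Lemma 5.3 transfers these bounds to the original instance. Replacing $\epsilon$ by a small multiple of $\epsilon/K$ completes the proof. □

## 6. The special case of a constant number of scenarios

The standard integer program for the TSKP has $\Theta(nK)$ constraints. This prevented the use of schemes for multiply-constrained knapsack in [1]. The obstacle disappears if all decisions about one item are combined into a single choice. The result is a multiple-choice knapsack problem with $K$ capacity constraints, to which the method of Frieze and Clarke [21] is known to apply [22]. We include the short argument.

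**Proposition 6.1.** *For every fixed number $K$ of scenarios, the TSKP has a PTAS, without any bound on $\lambda$.*

*Proof.* For item $i$, choose the set $J$ of scenarios in which it ends up in the knapsack. This uses capacity $\chi_i^k$ in each scenario $k\in J$. The best profit for this choice is
$$\max\Big\{r_i-d_i\sum_{k\notin J}p^k,\ \ \bar r_i\sum_{k\in J}p^k\Big\}\ge0,$$
which is 0 for $J=\emptyset$.

Guess the $\lceil K/\epsilon\rceil$ most profitable pairs $(i,J)$ of an optimal solution, or all its pairs if $n$ is smaller. For the other items, forbid every pair that is more profitable than the least profitable guessed pair. Solve the linear relaxation, which has one equation per remaining item and $K$ capacity constraints.

A basic optimal solution splits at most $K$ items between several choices. Assign $J=\emptyset$ to these items. For the correct guess, each of them loses at most $\epsilon\,OPT/K$. □

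## 7. Conclusion

With independent weights, the approximability of the TSKP depends on how large the penalties are compared with the attainable profit. A constant leverage bound gives a PTAS. A polynomial bound gives a quasi-polynomial scheme, and under ETH quasi-polynomial time is then necessary even for a constant ratio. Without a bound, the ratio $1/n$ of [1] is essentially optimal, unless $\mathcal P=\mathcal{NP}$.

We have not optimized the exponent in Theorem 5.1, and the algorithm is of theoretical interest only. For unary rewards and penalties, a gap remains between the exponent $(\log N)^{1-\epsilon}$ of the lower bound and the polylogarithmic exponent of the scheme. The instances of Section 4.1 use many outcomes per item. They therefore leave open whether on-off weights admit a constant ratio when the penalties are unrestricted.
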